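# MULTILEVEL MONTE CARLO METAMODELING WITH A HIDDEN LIPSCHITZ STATE: THE CRITICAL CASE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Multilevel Monte Carlo (MLMC) metamodeling has been analyzed for simulation output $f(X(\theta))$, where $f$ is Hölder continuous and the random state $X$ is Lipschitz in $\theta$. That analysis uses only the Hölder continuity of the output. We ask whether the factorization itself can save runs when only the output is observed. We treat the critical case of one parameter and exponent $1/2$, assuming that the initial state and the Lipschitz constant have bounded second moments. Here MLMC attains mean integrated squared error $\varepsilon^2$ with $O(\varepsilon^{-2}|\log\varepsilon|^2)$ runs. We show that $O(\varepsilon^{-2}|\log\varepsilon|^{3/2})$ runs suffice if the state is scalar, even when $f$ is unknown. The same holds in any fixed state dimension if $f$ is known. A worst-case lower bound for all sequential procedures matches this up to a factor $(\log|\log\varepsilon|)^{3/2}$. If $f$ is unknown and the state has two or more dimensions, the exact order is $\varepsilon^{-2}|\log\varepsilon|^2$. Cost counts simulation runs only.

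## 1 INTRODUCTION

A simulation metamodel approximates the response surface $\mu(\theta)=\mathbb E[Y(\theta)]$ from finitely many runs. The multilevel method (Heinrich 2000; Giles 2008) builds one from many replications on coarse designs and a few on fine designs, with common random numbers within each replication. Rosenbaum and Staum (2013) analyzed it under the assumption that $Y(\theta)=f(X(\theta))$, with $f$ Hölder continuous of exponent $\zeta$ and $X$ Lipschitz in $\theta\in\mathbb R^d$. They deduce that $Y$ is $\zeta$-Hölder and make no further use of $f$ or $X$. Is anything lost in that step?

There is only one case in which the order of the cost could be affected. MLMC costs $O(\varepsilon^{-2})$ if $2\zeta>d$ and $O(\varepsilon^{-d/\zeta})$ if $2\zeta<d$, and both orders are optimal for classical reasons. The first is the cost of estimating one mean. The second is the cost of recovering $|X|^\zeta$ when $X$ is a deterministic sum of small disjoint bumps. If $\zeta=1$, the factorization says only that $Y$ is Lipschitz. This leaves $d=1$ and $\zeta=1/2$, where the MLMC bound is $O(\varepsilon^{-2}|\log\varepsilon|^2)$.

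We determine the exponent of the logarithm in this case, under second-moment bounds on the state. It is $3/2$ if the state is scalar or $f$ is known, and $2$ otherwise. The improvement arises because a Hölder function can be rough at every scale, whereas a Lipschitz function is nearly affine at most scales. The output does not inherit this smoothness, but it does inherit a shorter description, and a sequential predictor can exploit that without recovering the state.

The closest complexity results concern parametric integration over smooth and Sobolev classes (Heinrich and Sindambiwe 1999; Heinrich 2023), where several orders are determined only up to logarithms. Later work on multilevel metamodeling (Rosenbaum and Staum 2017; Zhang and Chen 2025) uses linear smoothers and the regularity of the output. Juditsky, Lepski, and Tsybakov (2009) study how composition affects nonparametric estimation of one function in white noise. We know of no earlier bound below $\varepsilon^{-2}|\log\varepsilon|^2$ for our class, and of no lower bound identifying either exponent.

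Our procedure combines known tools:

- the square-function estimate for Lipschitz graphs (Jones 1990) and tree coding (Cohen et al. 2001);
- the halving algorithm (Littlestone 1988) and aggregation across tolerances (Daskalakis and Golowich 2022);
- online-to-batch conversion (Cesa-Bianchi, Conconi, and Gentile 2004);
- sharing the cost of a common representation among tasks (Baxter 2000).

Section 2 describes the setting. Section 3 turns a sequential predictor into a multilevel estimator. Section 4 states the complexity theorem. Section 5 gives the procedure and proves its error bound, and Section 6 proves the lower bounds. Two auxiliary propositions are in the Appendix.

## 2 SETTING

Let $\Theta=[0,1]$, let $\|\cdot\|$ be the norm of $L^2(\Theta)$, and let $|\cdot|$ be the Euclidean norm. A model consists of a deterministic *payoff* $f:\mathbb R^m\to\mathbb R$ and a measurable *state* $X:\Theta\times\Omega\to\mathbb R^m$. Its output is $Y(\theta,\omega)=f(X(\theta,\omega))$. We assume

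$$
\begin{gathered}
|f(x)-f(x')|\le |x-x'|^{1/2},\qquad f(0)=0,\\
|X(\theta,\omega)-X(\theta',\omega)|\le\kappa(\omega)|\theta-\theta'|,\qquad \mathbb E\kappa^2\le1,\qquad \mathbb E|X(0)|^2\le 1 .
\end{gathered}\tag{1}
$$

Apart from normalization and the last moment bound, these are the assumptions of Rosenbaum and Staum (2013). In their statement the state and the parameter have the same dimension, which here means $m=1$.

Let $\omega_1,\omega_2,\ldots$ be independent replications. A *run* selects a pair $(i,\theta)$ and returns the number $Y(\theta,\omega_i)$. It reveals neither $\omega_i$ nor the state. A *procedure* with budget $n$ makes at most $n$ runs, possibly chosen sequentially and at random, and returns a function $\hat\mu$. Its mean integrated squared error is $\mathrm{MISE}=\mathbb E\|\hat\mu-\mu\|^2$. Define

$$
e_m(n)=\inf_{\text{procedures}}\ \sup_{f,X}\ \mathrm{MISE},\qquad
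e_m^*(n)=\sup_f\ \inf_{\text{procedures}}\ \sup_X\ \mathrm{MISE},
$$

with suprema subject to (1). Thus $e_m^*(n)\le e_m(n)$, and $e_m^*$ is the minimax error when the payoff is known. The letters $c,C$ denote positive absolute constants that may change from line to line, and $C_m$ may depend on $m$.

**Example 1** Let $X(\theta)=\theta+U$ with $U$ uniform on $[0,1]$, and let $f(x)=c\sum_{j\ge0}2^{-j/2}\sin(2\pi2^jx)$. Consider the difference between the piecewise linear interpolants of $Y$ on the meshes $2^{-\ell}$ and $2^{1-\ell}$. The term $j=\ell-1$ alone gives it an integrated variance of order $2^{-\ell}$. The usual MLMC variance bound is therefore sharp at every level. Yet once $f$ is known, each path is described by one number.

## 3 MULTILEVEL METHOD

Fix an integer $L\ge1$ and put $N=2^{L+1}$. Suppose that one path $Y(\cdot,\omega)$ is observed at independent uniform design points. A *predictor* produces a function $\hat Y_t$ from the first $t$ observations. Its cumulative loss is

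$$
\mathcal R=\sum_{t=0}^{N-1}\mathbb E\|Y-\hat Y_t\|^2 .
$$

We define the levels by averaging blocks of predictions:

$$
\bar Y_{-1}=0,\qquad \bar Y_\ell=2^{-\ell}\sum_{t=2^\ell-1}^{2^{\ell+1}-2}\hat Y_t\quad(0\le \ell\le L).
$$

Let $\Delta\hat Z_\ell$ be the average of $2^{L-\ell}$ independent copies of $\bar Y_\ell-\bar Y_{\ell-1}$. Every copy has its own $\omega$ and design points. The estimator $\hat\mu=\sum_{\ell=0}^L\Delta\hat Z_\ell$ uses at most $(L+1)N$ runs.

Put $v_\ell=\mathbb E\|Y-\bar Y_\ell\|^2$. Convexity gives $\sum_{\ell=0}^L2^\ell v_\ell\le\mathcal R$, and (1) gives $v_{-1}\le2$. The integrated squared bias is at most $v_L$, so

$$
\mathrm{MISE}\le v_L+2^{-L}\sum_{\ell=0}^L2^{\ell+1}(v_\ell+v_{\ell-1})\le 2^{-L}(4+7\mathcal R).\tag{2}
$$

Consider first the nearest-neighbor predictor, with $\hat Y_0=0$. Let $\epsilon_t$ be its error at a fresh uniform point after $t$ observations. For $t\ge1$, the distance to the nearest earlier point exceeds $s\in[0,1]$ with probability at most $(1-s)^t$. Also $\epsilon_0^2\le|X(0)|+\kappa$. Hence

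$$
\mathbb E\epsilon_t^2\le\frac2{t+1},\qquad \mathbb E\epsilon_t^4\le\frac4{(t+1)^2}.\tag{3}
$$

This predictor has $\mathcal R\le CL$, and (2) recovers the known bound $\mathrm{MISE}\le C(\log n)^2/n$.

We now refine it. For $0\le i\le L$ put $\delta_i=2^{-i}$. For each $i\ge1$, take a countable family $\mathcal H_i$ of hypotheses, each of which assigns a value to every possible run. Give the hypotheses positive weights $\pi_i$ with sum at most one. A hypothesis in $\mathcal H_i$ *survives* as long as it is within $\delta_i$ of all observations.

To predict the output $y$ of a new run, let $p_i$ be the lowest weighted median of the values assigned by the survivors in $\mathcal H_i$. Let $y_0$ be the nearest-neighbor prediction from the same path. For $i=1,\ldots,L$, let $y_i$ be the point of $[y_{i-1}-\delta_{i-1},\,y_{i-1}+\delta_{i-1}]$ closest to $p_i$. The prediction is $y_L$, and it satisfies

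$$
|y_L-y|^2\le9|y_0-y|^4+\delta_L^2+36\sum_{i=1}^L\delta_i^2\,\mathbf 1\{|p_i-y|>\delta_i\}.\tag{4}
$$

Indeed, if $|y_0-y|>1$, then $|y_L-y|\le|y_0-y|+2\le3|y_0-y|$. Otherwise, induction gives $|y_i-y|\le\delta_i$ until the first index $i$ with $|p_i-y|>\delta_i$. If there is such an index, the remaining moves total at most $2\delta_{i-1}$, and the final error is at most $3\delta_{i-1}=6\delta_i$.

Whenever $|p_i-y|>\delta_i$, the observation eliminates at least half of the surviving weight in $\mathcal H_i$. Therefore, if some $H_i\in\mathcal H_i$ is within $\delta_i$ of every output,

$$
\#\{\text{runs with }|p_i-y|>\delta_i\}\le\log_2\frac1{\pi_i(H_i)}.\tag{5}
$$

## 4 COMPUTATIONAL COMPLEXITY

**Theorem 1** For the models (1) and the procedures of Section 2, the following hold for all sufficiently large $n$.

1. If the state is scalar or the payoff is known, then
$$e_1(n)\le C\,\frac{(\log n)^{3/2}}n,\qquad e_m^*(n)\le C_m\frac{(\log n)^{3/2}}n .$$
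2. For every $m\ge1$,
$$e_m(n)\ge e_m^*(n)\ge \frac cn\left(\frac{\log n}{\log\log n}\right)^{3/2}.$$
3. For every $m\ge2$,
$$c\,\frac{(\log n)^2}n\le e_m(n)\le C\,\frac{(\log n)^2}n .$$

The number of runs needed for a worst-case MISE of $\varepsilon^2$ is therefore as follows.

| | scalar state | state of dimension $m\ge2$ |
|---|---|---|
| payoff known | $\varepsilon^{-2}\lvert\log\varepsilon\rvert^{3/2+o(1)}$ | $\varepsilon^{-2}\lvert\log\varepsilon\rvert^{3/2+o(1)}$ |
| payoff unknown | $\varepsilon^{-2}\lvert\log\varepsilon\rvert^{3/2+o(1)}$ | of exact order $\varepsilon^{-2}\lvert\log\varepsilon\rvert^{2}$ |

The upper bound in part 3 was obtained in Section 3. Both lower bounds use bounded states with $\kappa\le1$, and models that depend on $n$. We do not close the gap of $(\log\log n)^{3/2}$ between parts 1 and 2. The theorem concerns the number of runs, and we make no claim that the weighted medians can be computed efficiently.

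## 5 OUR PROCEDURE

We use hypotheses that describe $L$ paths at once. A member of $\mathcal H_i$ is a tuple $(\tilde f,\tilde X_1,\ldots,\tilde X_L)$, which assigns the value $\tilde f(\tilde X_j(\theta))$ to a run of path $j$ at $\theta$. Its weight is the product of the weights of its components.

Each coordinate of $\tilde X_j$ is taken from the family in Proposition 2 of the Appendix, with accuracy $\eta_i=\delta_i^2/(4\sqrt m)$. A function with a code of $\lambda$ bits has weight $2^{-\lambda}$. By Kraft's inequality, these weights sum to at most one.

If $f$ is known, we take $\tilde f=f$ with weight one. If $f$ is unknown and $m=1$, we use step functions. For a positive integer $R$, consider the grid of spacing $\delta_i^2/16$ in $[-R,R]$. Assign the value zero at the origin, and increments $0$ or $\pm\delta_i/2$ between neighbors. Extend to $\mathbb R$ by the nearest grid point, and give each such function the weight $2^{-R}3^{-32R/\delta_i^2}$. These weights sum to one. Rounding the grid values of $f$ to multiples of $\delta_i/2$ produces such an $\tilde f$, with $|\tilde f-f|\le\delta_i/2$ on $[-R,R]$.

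The procedure is as follows.

1. **Initialization.** Choose the largest $L$ with $(2L+1)2^{L+1}\le n$, and draw $J$ uniformly from $\{1,\ldots,L\}$.
2. **Training.** Simulate $J-1$ independent paths, each at $N$ independent uniform points. Treat them as paths $1,\ldots,J-1$ and eliminate the hypotheses that fail.
3. **Prediction.** For each later replication, start again from the survivors of Step 2. Treat that replication as path $J$, and use the refined predictor of Section 3.
4. **Estimation.** Return the multilevel estimator built from this predictor.

*Proof of Theorem 1, part 1.* The procedure uses at most $LN+(L+1)N\le n$ runs.

Imagine continuing the training through all $L$ paths, and predicting each output before it is observed. Write $X_j$ and $\kappa_j$ for the state and Lipschitz constant of path $j$, and put

$$
R=1+\Big\lceil\max_{j\le L}\big(|X_j(0)|+\kappa_j\big)\Big\rceil .
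$$

Bounding the maximum by the square root of the sum of squares gives $\mathbb ER\le2+2\sqrt L$.

Let $H_i$ consist of the approximation of $f$ described above and the approximations of the $X_j$ from Proposition 2. Since $|\tilde X_j-X_j|\le\delta_i^2/4$, the hypothesis $H_i$ is within $\delta_i$ of every output. The payoff contributes at most $52R$ to $\delta_i^2\log_2(1/\pi_i(H_i))$. Proposition 2 bounds the contribution of the states, so

$$
\mathbb E\sum_{i=1}^L\delta_i^2\log_2\frac1{\pi_i(H_i)}\le52L\,\mathbb ER+C_mL\sqrt L\le C_mL^{3/2}.
$$

Sum (4) over all $LN$ runs and apply (3) and (5). The expected total loss is at most

$$
CL+LN4^{-L}+C_mL^{3/2}\le C_mL^{3/2}.
$$

Because $J$ is uniform, the expected loss on path $J$ is at most $C_m\sqrt L$. Given $J$ and the data from Step 2, each replication in Step 3 has the same law as path $J$. Its conditional cumulative loss therefore satisfies $\mathbb E\mathcal R\le C_m\sqrt L$.

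Apply (2) conditionally and take expectations to get $\mathrm{MISE}\le C_m2^{-L}\sqrt L$. Since $L\le\log_2n$ and $2^L\ge cn/\log n$, the result follows. □

## 6 LOWER BOUNDS

We use the van Trees inequality (Gill and Levit 1995). Let $a\in[-\frac12,\frac12]^p$ index a smooth family of experiments, and give $a$ the prior density $\prod_j2\cos^2(\pi a_j)$. Let $\mathcal I(a)$ be the Fisher information matrix. For a smooth function $\psi$ and any estimator $\hat\psi$, the inequality states that

$$
\mathbb E(\hat\psi-\psi(a))^2\ge\frac{(\mathbb E\,\partial_j\psi)^2}{\mathbb E\,\mathcal I_{jj}+4\pi^2}.
$$

Suppose that $g_1,\ldots,g_p$ are orthonormal, that $\partial_j\langle\mu_a,g_j\rangle\ge d_j\ge0$, and that $\operatorname{tr}\mathcal I(a)\le T$ for all $a$. Applying the inequality to each $\langle\mu_a,g_j\rangle$, and then the Bessel and Cauchy–Schwarz inequalities, gives

$$
\mathbb E\|\hat\mu-\mu_a\|^2\ge\frac{(\sum_jd_j)^2}{T+4\pi^2p}.\tag{6}
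$$

One output depends on parameters at every scale. The main task is to show that it nevertheless carries only a bounded amount of information in total.

### 6.1 A State of Dimension at Least Two

*Proof of Theorem 1, part 3.* Put $\ell_0=\lceil\frac23\log_2n\rceil$, $\ell_1=\lfloor\log_2n\rfloor$ and $M=2^{\ell_0}$. Let $\phi$ be continuous, vanish outside $[0,1]$, and have slopes $1,-1,-1,1$ on the four quarters of that interval. Let $\phi_I$ be $\phi$ with its argument rescaled to an interval $I$. Define

$$
B=\sum_I\xi_I\sqrt{|I|}\,\phi_I ,
$$

where the sum is over dyadic intervals of length $2^{-\ell}$ with $\ell_0\le\ell<\ell_1$. The $\xi_I$ are independent, with densities proportional to $e^{-x^2/2+a_Ix}$ on $[-1,1]$. There are at most $n$ parameters.

Level $\ell$ of this sum is bounded by $2^{-\ell/2}$ and has Lipschitz constant at most $2^{\ell/2}$. Thus $|B|\le CM^{-1/2}$, and $B$ is $\frac12$-Hölder with an absolute constant.

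Consider estimating $\mathbb E_aB$ from $n$ sequential evaluations of independent copies $B_1,\ldots,B_M$. For the normalized Haar function $g_I$,

$$
\frac{\partial}{\partial a_I}\langle\mathbb E_aB,g_I\rangle=\frac{|I|}8\operatorname{Var}_a(\xi_I)\ge c|I|.
$$

These lower bounds sum to at least $c\log n$.

The score of the observed data is $\sum_{j=1}^M\big(\mathbb E_a[\xi^{(j)}\mid\text{data}]-\mathbb E_a\xi\big)$, where $\xi^{(j)}$ is the coefficient vector of $B_j$. It is a martingale in the number of evaluations. Each evaluation is a linear functional of one $\xi^{(j)}$. Given the past, these vectors are independent, and each has its original density restricted to an affine subspace. By Proposition 3, each martingale increment has expected squared norm at most $3$. Hence $\operatorname{tr}\mathcal I\le3n$, and (6) gives a Bayes risk of at least $c(\log n)^2/n$.

We now fix the realized copies and store them in the payoff. Set $f(0,0)=0$ and $f(\theta,j/M)=c_0B_j(\theta)$ for $j=1,\ldots,M$. Different rows are at least $1/M$ apart, so this is $\frac12$-Hölder with constant one for a small absolute $c_0$. The formula $x\mapsto\inf_y\{f(y)+|x-y|^{1/2}\}$ extends it to $\mathbb R^m$.

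Let $X(\theta)=(\theta,U/M,0,\ldots,0)$, with $U$ uniform on $\{1,\ldots,M\}$. This model satisfies (1), and each of its runs can be answered with one evaluation of a $B_j$. Its response surface is $\mu=c_0M^{-1}\sum_jB_j$, and

$$
\mathbb E\|\mu-c_0\mathbb E_aB\|^2\le CM^{-2}\le Cn^{-4/3}.
$$

The MISE of any procedure, averaged over the random payoff, is therefore at least $c(\log n)^2/n-Cn^{-4/3}$. □

This proof also shows that the condition on $X(0)$ cannot simply be dropped from the bound on $e_1(n)$. Without it, we could store the copies side by side on the line and take $X(\theta)=\theta+2U$.

### 6.2 A Scalar State and a Known Payoff

*Proof of Theorem 1, part 2.* It suffices to treat $m=1$. Let $r$ be a large integer and $K=\lceil4\sqrt r\rceil$. Let $P$ be the power of two in $[r^2,2r^2)$, and let $Q=P^3$. Put

$$
h_\ell=Q^{-2\ell},\qquad b_\ell=\frac{h_\ell}{4PQ},\qquad\gamma_\ell=\frac{\sqrt{h_\ell}}{PQ},
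$$

so that $\gamma_\ell=Q\gamma_{\ell+1}$. We construct a state whose slope performs a random walk across $r$ scales. Biased signs will carry the unknown parameters, and uniform digits will conceal most of these signs.

**The payoff.** Let $\sigma(z)$ be the integer nearest to $z$ when $\operatorname{dist}(z,\mathbb Z+\frac12)\ge1/P$, and interpolate linearly elsewhere. Let $\Lambda(z)=\operatorname{dist}(z,2PQ\mathbb Z)$, and define

$$
F_\ell(x)=\gamma_\ell\,\Lambda(\sigma(x/b_\ell)),\qquad F=\sum_{\ell=0}^{r-1}F_\ell .
$$

The function $F_\ell$ has period $h_\ell/2$ and values in $[0,\sqrt{h_\ell}]$. We have $|\sigma(z)-\sigma(z')|\le|z-z'|+\min(1,P|z-z'|)$. For $|x-x'|=t$, it follows that

$$
|F_\ell(x)-F_\ell(x')|\le\min\Big(\sqrt{h_\ell},\frac{4t}{\sqrt{h_\ell}}\Big)+\min\Big(\frac{\sqrt{h_\ell}}{PQ},\frac{4Pt}{\sqrt{h_\ell}}\Big).
$$

Summing geometric series on both sides of each crossover shows that $F$ is $\frac12$-Hölder with an absolute constant.

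**The state.** The *cells* of level $\ell$ are the half-open intervals of length $h_\ell$ that partition $[0,1)$. We build a function $W$, starting from zero, by adding a perturbation on each *live* cell, level by level. The cell of level zero is live.

We maintain the following invariant. When a live cell of level $\ell$ is reached, the sum so far is affine on it, with an integer slope $k$ satisfying $|k|<K$, and with left-end value in $h_\ell\mathbb Z$.

Each cell $I$ has a fair sign $\rho$, a digit $D$ uniform on $\{0,\ldots,Q-1\}$, and signs $\chi_{I,k}$ with means $a_{I,k}$. All these variables are independent. The parameters are the $a_{I,k}$ with $1\le k<K$ and $I$ of level less than $r$. The other means are zero.

On a live cell of slope $k$, put $\chi=\chi_{I,k}$ and let $u\in[0,1]$ be the relative position in the cell. We add

$$
h_\ell\,w(u)+b_\ell D\,\varphi(u),\qquad\varphi(u)=\min\{1,Pu,P(1-u)\}.
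$$

Here $w$ is continuous, $w(0)=0$, and its slopes on the eight eighths of $[0,1]$ are

$$
\rho\cdot(1,\chi,0,0,0,0,-\chi,-1).
$$

The perturbation vanishes at both ends and is at most $h_\ell/2$ in absolute value. On each eighth, $w(u)=su+\nu$ with $s\in\{0,\pm1\}$ and $4\nu\in\mathbb Z$.

For a child cell with left endpoint $u$, put $k'=k+s$ and $z=4PQk'u$, and let $j$ be the integer nearest to $z$. The child is live if $\ell+1<r$, $|k'|<K$, and

$$
\varphi=1\text{ on the child},\qquad\operatorname{dist}(z,\mathbb Z+\tfrac12)\ge2/P,\qquad(j\bmod PQ)\le PQ-Q.\tag{7}
$$

Since $b_\ell/h_{\ell+1}=Q/(4P)$ is an integer, the invariant is preserved. The final function $W$ is $(K+1)$-Lipschitz. Thus, for a small absolute $c_0$,

$$
X=\frac W{K+1},\qquad f(x)=\frac{c_0F((K+1)x)}{\sqrt{K+1}}
$$

satisfy (1), and $Y=c_0F(W)/\sqrt{K+1}$. We may ignore runs at $\theta=1$, where $Y=0$.

The construction has two properties that we use below.

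**(A)** Fix a child. Put $\rho^*=\rho\chi$ if it lies in the second or seventh eighth, and $\rho^*=\rho$ otherwise. Then $\rho^*$ is a fair sign independent of $\chi$. Together with $k$, it determines the child's slope and whether the child is live.

**(B)** On a live child, whatever is added at later levels,
$$
F_\ell(W)=\gamma_\ell Z,\qquad Z=\Lambda(j+4PQ\nu+D).
$$
Given $\rho$ and $\chi$, the map $D\mapsto Z$ is a bijection onto $Q$ consecutive integers in $[0,PQ]$.

Property (A) is immediate. For (B), later perturbations total at most $h_{\ell+1}$. Modulo $2PQ$, the value of $W/b_\ell$ on the child is therefore within $4P(K+1)/Q\le1/P$ of $z+4PQ\nu+D$. The second condition in (7) keeps it on one flat step of $\sigma$. The third keeps all $Q$ possible values on one monotone piece of $\Lambda$.

**Sensitivity of the mean.** Let $p_{I,k}$ be the probability that $I$ is live with slope $k$. By (A), it does not depend on $a$.

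On the middle half of such a cell, $w=\rho(1+\chi)/8$. Switching $\chi$ shifts $W$ there by $\pm h_\ell/4$ and leaves all later perturbations there unchanged. The coarser components of $F(W)$ are unchanged by (B), and the finer ones by periodicity. With $\tau(y)=\operatorname{dist}(y,2\mathbb Z)$, the remaining component is $\sqrt{h_\ell}\,(\tau(4ku+4w)+O(1/P))$. Since $\tau(y\pm1)=1-\tau(y)$, on the middle half we have

$$
\frac{\partial\,\mathbb EF(W)}{\partial a_{I,k}}=p_{I,k}\sqrt{h_\ell}\,\Big(\tfrac12-\tau(4ku)+O(1/P)\Big).
$$

Let $g_{I,k}=2h_\ell^{-1/2}\cos(4\pi k\bar u)$ on the middle half of $I$ and zero elsewhere, where $\bar u$ is the left endpoint of the child containing $u$. For fixed $I$ and $1\le k<K$, these functions are orthonormal by discrete Fourier orthogonality. They have mean zero and are constant on children, so the whole family is orthonormal. Since

$$
\int_{1/4}^{3/4}\big(\tfrac12-\tau(4ku)\big)\cos(4\pi ku)\,du=\pi^{-2},
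$$

we obtain, for large $r$,

$$
\frac{\partial}{\partial a_{I,k}}\langle\mathbb EF(W),g_{I,k}\rangle\ge\frac{p_{I,k}h_\ell}{10}.\tag{8}
$$

Now follow the cells containing a uniform $\theta$. The slope increments $s$, continued independently after the last live cell, are independent. They take the values $-1,0,1$ with probabilities $\frac14,\frac12,\frac14$. Their sum is positive at each time $\ell\ge1$ with probability at least $1/4$. By Kolmogorov's inequality, it reaches $\pm K$ within $r$ steps with probability at most $1/32$.

At each level, (7) fails with probability $O(1/P)$. This is clear for its first condition, and the other two always hold when $k'=0$. For each of the at most three possible nonzero values of $k'$, the function $4PQk'u$ varies by at most $1/P$ on a child. A failing child thus lies where this function is within $3/P$ of $\mathbb Z+\frac12$ or within $Q+1$ of $PQ\mathbb Z$. That set of $u$ has measure $O(1/P)$.

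Consequently, for large $r$ and $1\le\ell<r$,

$$
\sum_{I\text{ of level }\ell}\ \sum_{k=1}^{K-1}p_{I,k}h_\ell\ge\frac14-\frac1{32}-\frac{Cr}P\ge\frac18.\tag{9}
$$

**Information in the runs.** We describe an exact simulator for any sequential procedure. All its randomness is free of $a$, except for some of the signs $\chi$, which it draws only when needed.

A run at $\theta$ passes through a chain of live cells $I_0\supset\cdots\supset I_e$, and we call $I_e$ terminal. By (B),

$$
F(W(\theta))=\sum_{\ell<e}\gamma_\ell Z_\ell+\sum_{\ell\ge e}F_\ell(W(\theta)).
$$

By periodicity, the last sum is determined by $\theta$, the slope of $I_e$, and the variables of $I_e$. Within a replication, the first run to pass through a cell is its *owner*.

Suppose that a run enters new cells $I_g,\ldots,I_e$, and that the slope of $I_g$ is known. The simulator draws the signs $\rho^*$ successively. By (A), these determine $e$ and all the slopes, and leave the signs $\chi$ independent with their prescribed means.

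To generate the digits, consider addition in base $Q$. Define carries $q_\ell$ and remainders $m_\ell$ by

$$
q_e=0,\qquad Z_\ell+q_{\ell+1}=Qq_\ell+m_\ell,\qquad0\le m_\ell<Q\quad(g\le\ell<e).
$$

Then $0\le q_\ell\le P$, and telescoping gives

$$
\sum_{i=\ell}^{e-1}\gamma_iZ_i=Q\gamma_\ell q_\ell+\sum_{i=\ell}^{e-1}\gamma_im_i.\tag{10}
$$

By (B), $m_\ell$ is uniform given all the signs and all the deeper digits. The remainders are thus independent, uniform, and independent of the signs. The simulator draws them in place of the digits $D$. It also draws the digit and the sign $\chi$ of the terminal cell.

Let $z_\ell(\chi)$ be the least of the $Q$ possible values of $Z_\ell$. The carry is recovered from

$$
q_\ell=\left\lceil\frac{z_\ell(\chi)+q_{\ell+1}-m_\ell}{Q}\right\rceil.\tag{11}
$$

Call $I_\ell$ *exceptional* if, for either value of $\chi$, the right side varies as $q_{\ell+1}$ ranges over $0,\ldots,P$. This can be decided without drawing $\chi$, and it has probability at most $2P/Q$. Computing $q_\ell$ requires only the sign of $I_\ell$, unless that cell is exceptional, in which case it also requires $q_{\ell+1}$. The sign of $I_\ell$ and $q_{\ell+1}$ together determine $Z_\ell$, and hence all the variables used in $I_\ell$.

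To answer a run, the simulator finds the deepest previously visited cell $I^*$ of that replication that contains $\theta$. If there is none, it generates a new chain from the root and uses (10). Otherwise it proceeds in three steps.

1. It recovers the variables of $I^*$. If $I^*$ is terminal for its owner, they are already known. If not, this requires the sign of $I^*$ and the carry of the next cell in the owner's chain.
2. It computes the contribution of the levels above $I^*$. By (B), this is the same as for the owner. It therefore equals the owner's value of $F(W)$ minus the owner's contributions from $I^*$ downward, which are given by (10) and the owner's terminal cell.
3. It computes the remaining contributions from the variables of $I^*$. If the child containing $\theta$ is live, it generates a new chain there and uses (10).

Each decision to draw a sign depends only on variables already drawn. The undrawn signs thus keep their original independent laws, and the simulation is exact.

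A run draws at most four signs directly: those of $I^*$, its successor in the owner's chain, the first new cell, and the new terminal cell. Any other sign drawn belongs to the successor of an exceptional cell, and no sign is drawn twice. Each run visits at most $r$ new cells, so the expected number of signs drawn is at most

$$
4n+nr\,\frac{2P}Q\le5n .
$$

The likelihood of the simulator's record is a factor free of $a$, multiplied by $(1+a_{I,k}\chi)/2$ for each sign drawn. Its score is a sum of martingale differences, one for each such sign, with conditional variances $1/(1-a_{I,k}^2)\le4/3$. Hence $\operatorname{tr}\mathcal I\le7n$.

**Conclusion.** There are at most $Q^{2r}\le(2r^2)^{6r}$ parameters. Take $r=\lfloor\log n/(13\log\log n)\rfloor$, so that this number is at most $n$ for large $n$. By (8) and (9), we can apply (6) with

$$
\sum_jd_j\ge\frac{c_0(r-1)}{80\sqrt{K+1}}.
$$

The payoff does not depend on $a$. Therefore $e_1^*(n)\ge cr^2/(Kn)\ge cr^{3/2}/n$. □

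## Appendix

**Proposition 2** For each $\eta\in(0,1]$ there is a countable family of functions on $[0,1]$, with a prefix-free binary code, that has the following property. Every $\kappa$-Lipschitz function $x:[0,1]\to\mathbb R$ is uniformly within $\eta$ of a member with a code of length $\lambda(x,\eta)$. For $\eta_i=\eta_04^{-i}$ with $0<\eta_0\le1$, these lengths satisfy

$$
\sum_{i=1}^L\eta_i\lambda(x,\eta_i)\le C(\eta_0)\big(1+|x(0)|+\kappa^2+\kappa\sqrt L\big).
$$

*Proof.* For a dyadic interval $I$, let $\beta_I$ be the largest distance between $x$ and its chord over $I$. Let $\alpha_I$ be that distance at the midpoint. The Haar coefficient of $x'$ on $I$ has absolute value $2\alpha_I/\sqrt{|I|}$, so $\sum_I\alpha_I^2/|I|\le\kappa^2/4$. Successive midpoint refinement gives

$$
\beta_I\le\sum_{j\ge0}\Big(\sum_{I'\subset I,\ |I'|=2^{-j}|I|}\alpha_{I'}^2\Big)^{1/2}.
$$

Minkowski's inequality then yields a form of the estimate of Jones (1990):

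$$
\Big(\sum_I\frac{\beta_I^2}{|I|}\Big)^{1/2}\le\sum_{j\ge0}2^{-j/2}\,\frac\kappa2\le2\kappa.\tag{12}
$$

Starting from $[0,1]$, bisect an interval whenever $\beta_I>\eta/2$. This terminates because $\beta_I\le\kappa|I|/2$. Round the values of $x$ at the resulting endpoints to $\eta\mathbb Z$ and interpolate linearly. The uniform error is at most $\eta$.

Encode the tree using one bit per node. Then encode, in units of $\eta$, the rounded values at $0$ and $1$ and the second difference of the rounded values on each bisected interval. That second difference is an integer of absolute value at most $2\beta_I/\eta+2$. An integer $z$ has a prefix-free code of length at most $C\log(2+|z|)$. Hence

$$
\lambda(x,\eta)\le C\log\Big(2+\frac{|x(0)|+\kappa}\eta\Big)+C\sum_{I:\ \beta_I>\eta/2}\log\Big(2+\frac{\beta_I}\eta\Big).
$$

Set $\eta=\eta_i$, multiply by $\eta_i$, and sum over $i$. The first term contributes at most $C(1+|x(0)|+\kappa)$. By a geometric sum, each interval contributes at most $C\beta_I$.

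Only intervals with $\kappa|I|>\eta_L$ contribute. They belong to at most $C(\eta_0)(L+\log(2+\kappa))$ dyadic generations, each of total length one. By (12) and the Cauchy–Schwarz inequality, their values of $\beta_I$ sum to at most $C(\eta_0)\,\kappa\sqrt{L+\log(2+\kappa)}$. This proves the bound. □

**Proposition 3** Let $\xi$ have a density proportional to $e^{-|x|^2/2}\psi(x)$ on an affine subspace of a Euclidean space, where $\psi$ is log-concave and has bounded support. For every linear functional $S$ of $\xi$,

$$
\mathbb E\big|\mathbb E[\xi\mid S]-\mathbb E\xi\big|^2\le4\log2<3 .
$$

*Proof.* We use the Prékopa–Leindler inequality in the manner of Maurey (1991). It states that if nonnegative measurable functions satisfy $G((x+x')/2)\ge\sqrt{G_1(x)G_2(x')}$ for all $x,x'$, then $\int G\ge(\int G_1\int G_2)^{1/2}$.

We may assume that $S$ is not constant. Let $p$ and $q$ be the densities of $\xi$ and $S$, and put $\Delta(t,t')=\mathbb E[\xi\mid S=t]-\mathbb E[\xi\mid S=t']$. For every vector $y$,

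$$
p\Big(\frac{x+x'}2\Big)\ge\sqrt{p(x)p(x')}\,e^{|x-x'|^2/8}\ge\sqrt{p(x)e^{\langle y,x\rangle}\,p(x')e^{-\langle y,x'\rangle}}\;e^{-|y|^2/2}.
$$

Apply Prékopa–Leindler on the parallel slices where $S$ equals $t$, $t'$ and $(t+t')/2$. Then apply Jensen's inequality and choose $y=\Delta(t,t')/2$. This gives

$$
q\Big(\frac{t+t'}2\Big)\ge\sqrt{q(t)q(t')}\;e^{|\Delta(t,t')|^2/8}.
$$

For an independent copy $S'$ of $S$, it follows that

$$
\mathbb Ee^{|\Delta(S,S')|^2/8}\le\iint\frac{q(t)+q(t')}2\,q\Big(\frac{t+t'}2\Big)\,dt\,dt'=2 .
$$

Thus $\mathbb E|\Delta(S,S')|^2\le8\log2$, and the quantity in the statement is half of $\mathbb E|\Delta(S,S')|^2$. □
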